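# On Testability of Missing Data Models with Confounded Missingness Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests for missing data DAGs typically rest on identified propensity scores, and a hidden common cause of the missingness indicators can destroy identification. We determine when such models can still be refuted from categorical data. We give three graphical conditions and show that failure of any one of them yields an explicit inequality on the observed data law. For graphs without self-censoring whose indicators are transitively ordered, we prove the converse: the three conditions imply that every observed data law is possible. Self-censoring is also allowed when one hidden variable affects all indicators. The criterion settles testability of the sequential MAR, sequential MNAR and block-parallel models under arbitrary confounding of their indicators. It also reveals testable models with no equality constraints, and untestable graphs that contain no permutation graph.

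## 1 Introduction

An analysis of incomplete data depends on assumptions about why values go unrecorded. Missing data DAGs, or m-DAGs, display these assumptions as absent edges (Mohan et al., 2013). Some m-DAGs restrict the observed data law and can be checked. Others cannot, the standard example being the permutation model of Robins (1997).

Mohan and Pearl (2014) gave sufficient conditions for testability based on d-separation. Nabi and Bhattacharya (2023, Theorems 1, 2 and 4) showed that the sequential missing-at-random (MAR) and sequential missing-not-at-random (MNAR) models are testable through Verma constraints, and the block-parallel model through odds ratios. Their tests identify pieces of the missingness mechanism and then check equalities among them. Accordingly, they allow hidden variables only in the absence of colluding paths, which prevent identification of the full law (Nabi et al., 2020), and they leave restrictions induced by hidden variables for future work. An unmeasured reluctance to respond is enough to create the colluding path $X_1\to R_2\leftrightarrow R_1$ in a block-parallel model.

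The closest later result is due to Saki and Faghihi (2026). For finite state spaces, and allowing hidden variables, they prove that a graph that generates every positive observed law *and* identifies the target law defines a permutation model. This leaves open which non-identified graphs are testable. Simas et al. (2026) characterize testability through the closure of the observed model, but give no graphical criterion. Inequality constraints are known for data missing completely at random (Berrett and Samworth, 2023) and for outcome-independent MNAR (Sjölander and Hägg, 2025).

We study testability without requiring identification, and make three contributions.

1. For every m-DAG whose hidden variables act on the indicators, we derive explicit inequalities whenever one of three graphical conditions fails. Colluders and self-censoring are permitted.
2. We prove that these conditions are complete on a class that contains the three models of Nabi and Bhattacharya with any confounding among their indicators.
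3. We show that equality constraints cannot replace these inequalities, and give a finite-sample test that fits no propensity scores.

We work with finite state spaces and do not treat hidden common causes of a substantive variable and an indicator. The proofs are in the Appendix.

## 2 Notation and Preliminaries

Let $X=(X_1,\dots,X_K)$ take values in a finite product space $\mathfrak X=\prod_k\mathfrak X_k$, with levels labeled $0,1,2,\dots$. The proxy $X_k^*$ equals $X_k$ if the indicator $R_k$ is $1$, and equals "?" if $R_k=0$. Since $X^*$ determines $R$, the *observed data law* is a distribution $P$ on the set of *cells*
$$\mathcal O=\prod_k(\mathfrak X_k\cup\{?\}).$$
For a cell $o$, let $M(o)$ be its set of missing indices. Its *box* $[o]\subseteq\mathfrak X$ consists of the points that agree with its recorded entries. Complete cells are identified with points, so $P(x)$ is the probability of the complete case $x$.

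In an m-DAG $\mathcal G$, the parents of $R_k$ may be any members of $X$, $R$, $X^*$ and a collection $U$ of hidden variables, subject to acyclicity. The hidden variables are mutually independent roots with arbitrary state spaces, and all their children are indicators. Thus $U$ is independent of $X$. We count the private noise of each indicator among the hidden variables, so that
$$R_k=f_k(\mathrm{pa}_{\mathcal G}(R_k))$$
for some function $f_k$. The *target law* $q$ of $X$ is unrestricted.

Let $\mathcal M(\mathcal G)$ be the set of observed data laws generated in this way. We call $\mathcal G$ *saturated* if $\mathcal M(\mathcal G)$ contains every law on $\mathcal O$. Following Simas et al. (2026), we call it *testable* if some law lies outside the closure of $\mathcal M(\mathcal G)$. Requiring positive full laws does not change this closure, since $q$ and the indicator kernels can be perturbed.

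Write $j\to k$, and call $j$ a *predecessor* of $k$, if $R_j$ or $X_j^*$ is a parent of $R_k$. Two distinct indices are *concurrent* if neither is a predecessor of the other. The *concurrency graph* $H$ is the undirected graph on $\{1,\dots,K\}$ that joins concurrent indices. Let $N$ be the set of indices $k$ with no self-censoring edge $X_k\to R_k$, and let $H_N$ be the subgraph of $H$ induced by $N$.

We call $\mathcal G$ *transitive* if $i\to j\to k$ implies $i\to k$. In words, information about which variables were recorded is not forgotten. The following models are all transitive.

| Model | Parents of $R_k$ |
|---|---|
| Permutation | $R_{<k},\ X^*_{<k},\ X_{>k}$ |
| Sequential MAR | $R_{<k},\ X^*_{<k}$ |
| Sequential MNAR | $R_{<k},\ X_{>k}$ |
| Block-parallel | $X_{-k}$ |

## 3 Testable Implications under Confounding: An Example

Add to the block-parallel model a hidden parent $U$ of all indicators, so that $R_k=f_k(X_{-k},U)$. The odds-ratio restriction of the unconfounded model is lost. Whether anything remains depends on $K$.

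For $K=2$, nothing remains. Every observed law has a MAR representation (Gill et al., 1997). In it, the events that only $X_1$, only $X_2$, or both are missing have probabilities $a(x_2)$, $b(x_1)$ and $c$ given $X=x$, with sum at most one. Take $U$ uniform on $(0,1)$. Set $R_1=0$ when $U<c+a(X_2)$, and set $R_2=0$ when $U<c$ or $U>1-b(X_1)$. This reproduces the mechanism, much as in the randomized response processes of Robins and Gill (1997).

For $K=3$, consider the seven cells
$$(?,0,0),\ (1,?,0),\ (?,1,0),\ (2,1,?),\ (?,1,1),\ (0,?,1),\ (0,0,?).$$
Their boxes are lines, and two of them meet exactly when they are cyclically consecutive. Suppose that every complete cell has positive probability and that no other incomplete cell occurs.

Since $R_k$ cannot see $X_k$, a value of $U$ that masks $X_k$ at one point of a line masks it along the whole line. Two consecutive lines cannot both be masked, since two entries would then be missing at their intersection. So at most three of the seven lines are masked at once.

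Let $w_t$ be the probability that line $t$ is masked. Then $P(o_t)\le w_t\,q([o_t])$, $\sum_t w_t\le3$ and $\sum_tq([o_t])\le2$. By Cauchy–Schwarz,
$$\Big(\sum_{t=1}^7\sqrt{P(o_t)}\Big)^2\le6 .$$
A law with 10% complete cases and equal mass on the seven cells gives $6.3$, and so refutes the model.

Counting exclusive events around an odd cycle is familiar from Bell and contextuality inequalities (Cabello et al., 2014). It is also related to the existence of coarsening mechanisms that are not mixtures of partitions (Gill and Grünwald, 2008). Here the inputs $X$ are only partly observed and their law is unknown, which is why the inequality is nonlinear.

## 4 A Criterion for Testability and Goodness-of-Fit Tests

Consider the following conditions, each checkable in polynomial time.

- **(C1)** For all $j\ne k$, at least one of $X_j$ and $X_j^*$ is a parent of $R_k$.
- **(C2)** $H_N$ is a forest.
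- **(C3)** The indicators in each connected component of $H_N$ have a common hidden parent.

**Theorem 1.** *Let every $X_k$ have at least three levels, and let $\mathcal G$ be transitive. Suppose that $\mathcal G$ has no self-censoring edges, or that one hidden variable is a parent of all indicators. If (C1)–(C3) hold, then $\mathcal G$ is saturated. Otherwise $\mathcal G$ is testable.*

Theorem 1 combines Theorems 2 and 3 below, each of which holds more generally.

### 4.1 Testable models

Take a list of incomplete cells $o_1,\dots,o_m$ and call consecutive cells *linked*. A *chain* has $m\ge2$ cells and $\ell=m-1$ links. A *ring* has $m\ge4$ cells and also links $o_m$ to $o_1$, so that $\ell=m$. Let $d_t$ be the number of links at $o_t$. A chain or ring is *admissible* if:

- **(A1)** each $M(o_t)$ is a single index of $N$ or a concurrent pair in $N$;
- **(A2)** two listed boxes meet exactly when their cells are linked;
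- **(A3)** linked cells have disjoint missing sets, and each of the two sets contains an index with no predecessor in the other.

Let $W$ be the union of the listed boxes unless stated otherwise. Let $Q(P)$ be the total probability of the cells whose boxes meet $W$. For laws with $P(x)>0$ on $W$, define
$$S(P)=\frac{\big(\sum_t\sqrt{d_tP(o_t)}\big)^2}{2\,Q(P)},\qquad
\varepsilon(P)=\frac{P\{o\text{ incomplete and unlisted}:[o]\cap W\ne\emptyset\}}{\min_{x\in W}P(x)} .$$

**Theorem 2.** *Let every $X_k$ have at least three levels. Let $\mathcal G$ be any m-DAG as in Section 2, transitive or not. Every $P\in\mathcal M(\mathcal G)$ with $P(x)>0$ on $W$ satisfies the following.*

*(i) Suppose $j\neq k$ and neither $X_j$ nor $X_j^*$ is a parent of $R_k$. List a single cell $o_1$ with $M(o_1)=\{k\}$. Obtain $o'$ from it by changing the recorded value of $X_j$, and put $W=[o_1]\cup[o']$. Then*
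$$P(o_1)\le\varepsilon(P).\tag{1}$$

*(ii) For an admissible ring of odd length,*
$$S(P)\le\ell-1+(\ell+1)\,\varepsilon(P).\tag{2}$$

*(iii) Take an admissible chain in which each cell has one missing index. If no hidden variable is a parent of all the corresponding indicators, then*
$$S(P)\le\ell-\frac{P(o_1)P(o_2)}{m}+(2\ell+1)\,\varepsilon(P).\tag{3}$$

*If (C1), (C2) or (C3) fails, then a list as in (i), (ii) or (iii), respectively, exists. Its inequality is violated on a nonempty open set of laws, so $\mathcal G$ is testable.*

In general these inequalities cannot be traded for equalities.

**Proposition 1.** *Suppose (C1) holds and one hidden variable is a parent of all indicators. Then $\mathcal M(\mathcal G)$ contains every law whose incomplete cells have total probability less than $\min_xP(x)$.*

These laws form a nonempty open set, so the model satisfies no nontrivial polynomial or rational identity. If (C2) fails as well, the model is testable although it implies no conditional independence, Verma or odds-ratio constraint on the observed law.

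### 4.2 Saturated models

**Theorem 3.** *Let $\mathcal G$ be transitive and satisfy (C1) and (C2). Suppose that the indicators in each connected component of $H$ have a common hidden parent. Then $\mathcal G$ is saturated, for all finite state spaces.*

Under either alternative in Theorem 1, the last hypothesis is equivalent to (C3). Theorem 1 therefore follows.

Saturation of the permutation model is proved by inverting its identifying formula. No such formula is available here. We instead construct a continuous family of full laws, indexed by weights on the cells, in which cells of weight zero are rarely produced. A topological covering argument shows that this family comes close to every observed law, and compactness gives an exact representation.

As an example, consider a longitudinal study whose records reach the investigators with a delay of $d$ visits. Let the parents of $R_k$ be a common hidden variable, the proxies $X_j^*$ for $j<k-d$, and the values $X_j$ for all remaining $j\ne k$. For $d=1$ the graph $H$ is a path. The model is then saturated for every $K\geq 2$, although it has no permutation graph as a subgraph. For $d\ge2$ and $K\ge3$, the graph $H$ contains a triangle and the model is testable.

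**Remark 1.** Testability is not determined by the latent projection to a mixed graph. Take $K=3$ and $d=1$, and replace the common hidden variable by one hidden variable for each pair of indicators. The projection is unchanged, but (C3) now fails. Evans (2016) makes the analogous point for complete data.

**Remark 2.** Transitivity cannot be dropped from Theorem 3. Apart from private noise, let
$$\mathrm{pa}(R_1)=\{X_2,X_3,U\},\quad \mathrm{pa}(R_2)=\{X_1^*,X_3\},\quad \mathrm{pa}(R_3)=\{X_1,X_2^*,U\}.$$
This graph satisfies (C1)–(C3), yet Appendix C shows that it is testable.

### 4.3 Sequential and block-parallel models

**Corollary 1.** *Let $K\ge2$, let every $X_k$ have at least three levels, and add arbitrary hidden parents to the indicators.*

*(a) The sequential MAR and sequential MNAR models remain testable, even if self-censoring edges are also added.*

*(b) The block-parallel model remains testable unless $K=2$ and the two indicators share a hidden parent. In that case it is saturated.*

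*(c) Suppose one hidden variable is a parent of all indicators in the block-parallel model, and some self-censoring edges are added. The model is testable if and only if at least three variables have no self-censoring edge.*

Indeed, (C1) fails in (a). In (b) and (c) it holds, the graph is transitive, and $H$ is complete.

### 4.4 Goodness-of-fit tests

Let $\widehat P$ be the empirical law of $n$ i.i.d. records, and put
$$\mathcal B_n=\Big\{P:\ \max_o|P(o)-\widehat P(o)|\le\sqrt{\log(2|\mathcal O|/\alpha)/(2n)}\Big\}.$$
Reject $\mathcal G$ when every law in $\mathcal B_n$ violates at least one inequality of Theorem 2 that is defined at that law.

By Hoeffding's inequality and a union bound, $\mathcal B_n$ contains the true law with probability at least $1-\alpha$. The test therefore has level $\alpha$ for every $n$, even if the lists are chosen after seeing the data. Violation is an open condition, so the power tends to one at every law that violates an inequality being checked.

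## 5 Conclusions

For the graphs of Theorem 1, testability is decided by the inputs of each indicator, the cycles of the concurrency graph, and the hidden parents of its components. Identification plays no role, and the restrictions may be inequalities alone.

Inequalities (1)–(3) suffice to decide testability in this class. We do not claim that they describe $\mathcal M(\mathcal G)$ exactly, and they are informative only when $\varepsilon(P)$ is small. A complete criterion remains open for non-transitive graphs, for self-censoring combined with general confounding, and for hidden causes shared by substantive variables and indicators.

## References

- Berrett, T. B. and Samworth, R. J. (2023). Optimal nonparametric testing of missing completely at random and its connections to compatibility. *Annals of Statistics* 51.
- Cabello, A., Severini, S. and Winter, A. (2014). Graph-theoretic approach to quantum correlations. *Physical Review Letters* 112.
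- Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43.
- Fishburn, P. C. (1970). Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology* 7.
- Gill, R. D. and Grünwald, P. D. (2008). An algorithmic and a geometric characterization of coarsening at random. *Annals of Statistics* 36.
- Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*.
- Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae* 14.
- Mohan, K. and Pearl, J. (2014). On the testability of models with missing data. *AISTATS*.
- Mohan, K., Pearl, J. and Tian, J. (2013). Graphical models for inference with missing data. *NeurIPS*.
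- Nabi, R. and Bhattacharya, R. (2023). On testability and goodness of fit tests in missing data models. *UAI*. arXiv:2203.00132.
- Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. *ICML*.
- Robins, J. M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. *Statistics in Medicine* 16.
- Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine* 16.
- Saki, A. and Faghihi, U. (2026). The permutation model for finite missing-data tables. arXiv:2612.04829.
- Simas, A. B., Wallin, J. and Xiong, Z. (2026). A formulation of missing data models in two distribution spaces. arXiv:2612.38420.
- Sjölander, A. and Hägg, S. (2025). Testable implications of outcome-independent missingness not at random in covariates. *Biometrika*.
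- Steudel, B. and Ay, N. (2015). Information-theoretic inference of common ancestors. *Entropy* 17.

# Appendix

Appendix A proves Theorem 2 and Appendix B proves Theorem 3. Appendix C treats Proposition 1 and Remark 2.

## A Proof of Theorem 2

### A.1 The inequalities

Fix a representation of $P$. A point $x$ and a value $u$ of all hidden variables produce one cell, whose missing set we denote by $M(x,u)$.

Put $e_k(x,u)=1$ if $f_k$ returns $0$ when $X=x$, $U=u$, and every predecessor $j$ of $k$ has $R_j=1$ and $X_j^*=x_j$. Put $e_k(x,u)=0$ otherwise. By definition,
$$\text{if $k$ has no predecessor in }M(x,u),\text{ then }\quad k\in M(x,u)\iff e_k(x,u)=1.\tag{4}$$
In particular, $e_k(x,u)=1$ implies $M(x,u)\ne\emptyset$. For $k\in N$, the function $e_k$ does not depend on $x_k$.

Call $u$ *bad* if it produces an unlisted incomplete cell at some $x\in W$, and *good* otherwise. Let $\kappa(x)$ be the probability of producing such a cell at $x$. Since $q(x)\ge P(x)$,
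$$\Pr(U\text{ bad})\le\sum_{x\in W}\kappa(x)\le\frac{\sum_{x\in W}q(x)\kappa(x)}{\min_{x\in W}P(x)}\le\varepsilon(P).\tag{5}$$

**Part (i).** Suppose $u$ produces $o_1$ at $x$. Then $e_k(x,u)=1$ by (4). Here $e_k$ does not depend on $x_j$, so $e_k(x',u)=1$ at the point $x'\in[o']$ obtained by changing $x_j$. The cell produced at $x'$ is therefore incomplete. It is not $o_1$, since $x'\notin[o_1]$. Hence $u$ is bad, and (5) gives (1).

**A bound for admissible lists.** Let $E_t$ be the set of $u$ such that $e_k(x,u)=1$ for all $k\in M(o_t)$ and all $x\in[o_t]$. When $|M(o_t)|=2$, add all bad values to $E_t$. Put $w_t=\Pr(U\in E_t)$.

*Claim 1. If $u$ produces $o_t$ at some point, then $u\in E_t$.*

If $M(o_t)=\{k\}$, this follows from (4), because $e_k(\cdot,u)$ is constant on $[o_t]$.

Now let $M(o_t)=\{y,z\}$. We may assume that $u$ is good. On $[o_t]\cong\mathfrak X_y\times\mathfrak X_z$, the function $e_y$ depends only on $x_z$, and $e_z$ depends only on $x_y$. By (A2) and (A3), at most two points of $[o_t]$ lie in another listed box. At every other point the missing set is $\emptyset$ or $\{y,z\}$. Since $y$ and $z$ are concurrent, (4) gives $e_y(x_z)=e_z(x_y)$ there.

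The complete bipartite graph on $\mathfrak X_y$ and $\mathfrak X_z$ stays connected after two edges are deleted, because each side has at least three vertices. So all the values $e_y(x_z)$ and $e_z(x_y)$ coincide. By (4) they equal $1$ at the point where $o_t$ is produced, which proves the claim.

*Claim 2. If $o_s$ and $o_t$ are linked, then no good $u$ lies in $E_s\cap E_t$.*

Suppose such a $u$ exists, and take $x\in[o_s]\cap[o_t]$. By (A2), no third listed box contains $x$. So $M(x,u)$ is $\emptyset$, $M(o_s)$ or $M(o_t)$. The first case contradicts (4). In the second, (A3) supplies $k\in M(o_t)$ with no predecessor in $M(o_s)$. Then (4) gives $k\in M(o_s)$, contradicting disjointness. The third case is symmetric.

By Claim 1 and independence of $X$ and $U$, we have $P(o_t)\le w_t\,q([o_t])$. No point lies in three listed boxes, so $\sum_tq([o_t])\le2q(W)\le2Q(P)$. Cauchy–Schwarz now gives
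$$S(P)\le\sum_td_tw_t.\tag{6}$$

**Part (ii).** Here $d_t=2$. By Claim 2, a good $u$ lies in at most $(\ell-1)/2$ of the sets $E_t$. A bad $u$ lies in at most $\ell$ of them. Thus
$$\sum_td_tw_t\le\ell-1+(\ell+1)\Pr(U\text{ bad}),$$
and (2) follows from (5) and (6).

**Part (iii).** We use a variance form of the principle that perfectly correlated variables need a common ancestor (compare Steudel and Ay, 2015). Let $g_t$ be the indicator of $E_t$ for odd $t$, and of its complement for even $t$. By Claim 2, (5) and (6),
$$\Delta:=\sum_{t<m}\Pr(g_t\ne g_{t+1})=\sum_{t<m}\big[1-w_t-w_{t+1}+2\Pr(E_t\cap E_{t+1})\big]\le\ell-S(P)+2\ell\,\varepsilon(P).$$

Let $\Pi_t$ denote conditional expectation given the hidden parents of $R_k$, where $M(o_t)=\{k\}$. Then $\Pi_tg_t=g_t$. The hidden variables are independent, so the $\Pi_t$ are commuting orthogonal projections on $L^2$. Their product is the plain expectation, because no hidden parent is common to all these indicators.

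Commuting orthogonal projections satisfy $I-\prod_t\Pi_t\le\sum_t(I-\Pi_t)$. Hence
$$w_1(1-w_1)=\mathrm{Var}(g_1)\le\sum_t\|g_1-\Pi_tg_1\|^2\le\sum_t\|g_1-g_t\|^2\le m\Delta.$$
Claim 2 and (5) also give $1-w_1\ge w_2-\varepsilon(P)$. Since $w_t\ge P(o_t)$, we get $w_1(1-w_1)\ge P(o_1)P(o_2)-\varepsilon(P)$. Combining these bounds proves (3).

### A.2 Existence of the lists

If (C1) fails, the list in (i) exists by definition.

**Failure of (C2).** Take a cycle $v_1,\dots,v_r$ in $H_N$. We first find an odd number $\nu\ge3$ of disjoint sets $M_1,\dots,M_\nu$ that satisfy (A1), with cyclically consecutive sets satisfying (A3).

If $r$ is odd, take the singletons $\{v_i\}$.

If $r$ is even, label the cycle so that $v_r$ is a predecessor of no vertex on it. Orient the labeling so that $v_{r-1}$ is not a predecessor of $v_1$. Both choices are possible by acyclicity. Take
$$\{v_1\},\ \dots,\ \{v_{r-2}\},\ \{v_{r-1},v_r\}.$$
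Neither $v_1$ nor $v_{r-2}$ has a predecessor in the last set. Also $v_r$ is concurrent with $v_1$, and $v_{r-1}$ is concurrent with $v_{r-2}$. So (A3) holds.

Extend the sequence $M_t$ periodically. Start from $p_0=(0,\dots,0)$, and obtain $p_t$ from $p_{t-1}$ by adding $1$ modulo $3$ to the coordinates in $M_t$. Then $p_{3\nu}=p_0$. For $1\le t\le3\nu$, let $o_t$ be $p_t$ with the coordinates in $M_t$ masked. Its box contains $p_{t-1}$ and $p_t$, so consecutive boxes meet.

To finish (A2), take $t=s+d$ cyclically with $2\le d\le3\nu/2$. Each set is used at most twice strictly between $s$ and $t$. Some set different from $M_s$ and $M_t$ is used there. Indeed, we can take $M_{s+1}$ unless it equals $M_t$, in which case $d\ge\nu+1$ and we take $M_{s+2}$. The cells $o_s$ and $o_t$ record different values on this set, so their boxes are disjoint. We have an admissible ring of odd length $3\nu$.

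**Failure of (C3).** Take a component of $H_N$ with no common hidden parent. It has at least two vertices, since private noise counts as a hidden parent. Let $v_1,\dots,v_m$ be a depth-first walk of a spanning tree, including its backtracking steps.

Start from $p_0=(0,\dots,0)$. Obtain $p_t$ by changing coordinate $v_t$ according to $0\mapsto1$, $1\mapsto2$, $2\mapsto1$. Let $o_t$ be $p_t$ with coordinate $v_t$ masked. Then (A1) and (A3) hold, and consecutive boxes meet.

Suppose $[o_s]$ meets $[o_t]$ for some $t\ge s+2$. Then $p_s$ and $p_{t-1}$ agree outside $\{v_s,v_t\}$. A coordinate never returns to $0$, so no vertex other than $v_t$ is first visited strictly between $s$ and $t$. Neither is $v_t$, because the walk could return to it only after first visiting one of its children.

Thus steps $s+1,\dots,t-1$ all move toward the root, and step $t$ either does so too or reaches a new vertex. Hence $v_{s+1}$ occurs exactly once among $v_s,\dots,v_t$. Its coordinate differs between $p_s$ and $p_{t-1}$, a contradiction. The chain is therefore admissible, and it uses every index of the component.

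### A.3 Violating laws

Spread mass $\delta>0$ uniformly over the complete cells. In case (i), put the remaining mass on $o_1$. In cases (ii) and (iii), put $P(o_t)=(1-\delta)d_t/(2\ell)$.

Then $\varepsilon(P)=0$, and in the last two cases $S(P)\ge(1-\delta)\ell$. For small $\delta$, the relevant inequality is strictly violated. Both sides are continuous near $P$, so a whole neighborhood of $P$ violates it. ∎

## B Proof of Theorem 3

We use the following form of the theorem of Knaster, Kuratowski and Mazurkiewicz (1929).

**KKM theorem.** *Let $\{C_o\}_{o\in\mathcal O}$ be closed subsets of the probability simplex on a finite set $\mathcal O$. If every $\theta$ in the simplex belongs to some $C_o$ with $\theta(o)>0$, then the sets $C_o$ have a common point.*

### B.1 Mixtures of local rules

In this subsection the indices are $1,\dots,J$, and $\mathfrak X$ and $\mathcal O$ refer to these indices. The relation $\to$ is transitive and acyclic, and its concurrency graph is a forest.

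A *rule* is a map $\rho:\mathfrak X\to\mathcal O$ with $\rho_k(x)\in\{x_k,?\}$ for all $k$. It is *local* if:

- **(L1)** whether $\rho_j(x)={?}$ is determined by the entries $\rho_i(x)$ for $i\to j$ and the values $x_i$ for all other $i\ne j$;
- **(L2)** for every set $A$ closed under taking predecessors, $\rho(x)$ is determined by $\rho_A(x)$ and $x_{-A}$.

Property (L2) is needed only to handle self-censoring.

**Lemma 1.** *Every law on $\mathcal O$ is the law of $\rho(X)$ for some random $X$ and an independent random local rule $\rho$.*

**Proof.**

*Step 1: ordering the indices.* Let $D(j)$ be the set of predecessors of $j$. These sets are nested, as in the theory of interval orders (Fishburn, 1970). Otherwise take $a\in D(j)\setminus D(k)$ and $b\in D(k)\setminus D(j)$. Transitivity forces $a,b,j,k$ to be distinct and the pairs $ab$, $bj$, $jk$, $ka$ to be concurrent. This is a cycle, which is excluded.

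Relabel so that $D(1)\subseteq\dots\subseteq D(J)$. Then $j\to k$ implies $j<k$. If $i<j$ and $i\notin D(j)$, then $i$ is concurrent with every $k$ satisfying $i<k\le j$. Two such indices $i$ would form a triangle with $j$. So there is at most one, and we denote it by $\beta(j)$.

Fix a proper two-coloring of the forest. We have shown that
$$\beta(j)=i\quad\Longrightarrow\quad i+1,\dots,j\text{ all have the color opposite to }i.\tag{7}$$

*Step 2: thresholds.* Fix $\eta\in(0,1)$ and a probability vector $\theta$ on $\mathcal O$. A *node* is an initial segment of a cell that is either empty (the *root*) or ends in "?".

For a node $g$ of length $i$, a point $x$ and an index $k>i$, define
$$g_k(x)=(g,x_{i+1},\dots,x_{k-1},?),\qquad \bar g(x)=(g,x_{i+1},\dots,x_J).$$
We call the node $g_k(x)$ *child $k$ of $g$ at $x$*. This child is *near* if $k$ has the color of $i+1$, and *far* otherwise.

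Working from longer nodes to shorter ones, define
$$\begin{aligned}
a_g(x)&=\max\big(\{\theta(\bar g(x))\}\cup\{\tau_{g_k(x)}(x):k\text{ near}\}\big),\\
b_g(x)&=\max\big(\{0\}\cup\{\tau_{g_k(x)}(x):k\text{ far}\}\big),\\
T_g&=\max_x\,\big(a_g(x)+b_g(x)\big),\\
\gamma_g(x)&=T_g-a_g(x)-b_g(x),\\
\tau_g(x)&=\max\{a_g(x),\ T_g-\gamma_g(x)/\eta\}.
\end{aligned}$$
These quantities are nonnegative, continuous in $\theta$, and depend on $x$ only through $x_{>i}$. Moreover $a_g\le\tau_g\le T_g$ and $\max_x\tau_g(x)=T_g$.

If $h$ is a child of $g$, then $T_h\le T_g$. This is because the coordinates that specify $h$ are disjoint from those on which $\tau_h$ depends. It follows that $T:=T_{\rm root}\ge\max_o\theta(o)>0$.

*Step 3: the rule.* Give the root a number $c\in(0,T)$, called its *clock*. If a node $g$ has clock $c_g$, give its near children the clock $c_g$ and its far children the clock $T_g-c_g$. The clock of a given node does not depend on $x$.

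A child $h$ is *open at $x$* if $c_h<\tau_h(x)$. To compute $\rho(x)$, start at the root and repeatedly move to the open child with the smallest index. On reaching a node $g$ with no open child, output $\bar g(x)$.

We record two consequences. If a near child and a far child of $g$ were both open at $x$, then $T_g=c_g+(T_g-c_g)<a_g(x)+b_g(x)$, which is impossible. So
$$\text{two children of one node with different colors are never both open at }x.\tag{8}$$
Also, $\rho_j(x)={?}$ exactly when the node $(\rho_{<j}(x),?)$ is open at $x$. So
$$\text{whether }\rho_j(x)={?}\ \text{ is determined by }\rho_{<j}(x)\text{ and }x_{>j}.\tag{9}$$

*Step 4: the rule is local.* We first prove the following claim.

*Claim 3. Let $\beta(j)=i$ and $\rho_j(x)={?}$. Suppose that $x'_i=x_i$, that $x'_{>j}=x_{>j}$, and that $\rho_k(x')=\rho_k(x)$ for all $k<j$ other than $i$. Then $\rho_i(x')=\rho_i(x)$.*

Let $g$ be the longest node that is an initial segment of $\rho_{<i}(x)=\rho_{<i}(x')$. Both computations visit $g$, and in neither is a child of $g$ with index below $i$ open.

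Let $k_1<\dots<k_r=j$ be the missing indices of $\rho(x)$ in $\{i,\dots,j\}$, and put $h_l=\rho_{\le k_l}(x)$. For $l<r$, the indices $k_l+1$ and $k_{l+1}$ have the same color by (7). So $h_{l+1}$ is a near child of $h_l$, and all the $h_l$ have the same clock.

The point $x'$ agrees with every recorded entry of $h_r$. Hence $h_1$ is a child of $g$ at $x'$, and $h_{l+1}$ is a child of $h_l$ at $x'$. Using $\tau_{h_l}\ge a_{h_l}$, we obtain
$$\tau_{h_1}(x')\ge\dots\ge\tau_{h_r}(x')=\tau_{h_r}(x)>c_{h_r}=c_{h_1}.$$
Thus child $k_1$ of $g$ is open at $x'$.

If $k_1=i$, this child is selected, and $\rho_i(x')={?}=\rho_i(x)$. If $k_1>i$, then (7) and (8) show that child $i$ is not open at $x'$. In that case $\rho_i(x')=x_i=\rho_i(x)$. This proves the claim.

For (L1), suppose that $x$ and $x'$ give index $j$ the same inputs and that $\rho_j(x)={?}$. Then $\rho_{<j}(x')=\rho_{<j}(x)$. This is immediate if $\beta(j)$ does not exist, and follows from Claim 3 if it does. By (9), $\rho_j(x')={?}$.

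For (L2), suppose $\rho_A(x)=\rho_A(x')$ and $x_{-A}=x'_{-A}$. The two points then differ only at indices of $A$ that are missing in both outputs. We show $\rho_i(x)=\rho_i(x')$ by induction on $i$. Only $i\notin A$ needs an argument, and then $x_i=x'_i$.

If $x_{>i}=x'_{>i}$, apply (9). Otherwise let $j>i$ be the largest index at which the points differ. Then $j\in A$ and $\rho_j(x)={?}$. Since $D(j)\subseteq A$, we have $i=\beta(j)$, and all other indices below $j$ lie in $A$. So Claim 3 applies.

*Step 5: cells of weight zero are rare.* For a node $g$ of length $i$, put
$$I_g(x)=\begin{cases}(0,T_g)&\text{if }\gamma_g(x)<\eta T_g,\\ (0,a_g(x))&\text{otherwise.}\end{cases}$$
In the second case $\tau_g(x)=a_g(x)$. So in both cases $(0,\tau_g(x))\subseteq I_g(x)\subseteq(0,T_g)$.

Start the computation at $g$. We claim that the clocks in $I_g(x)$ that lead to a cell with $\theta(o)=0$ have Lebesgue measure at most $2^{J-i}\eta T_g$. We argue by downward induction on $i$.

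If child $h=g_k(x)$ is selected, its clock lies in $(0,\tau_h(x))\subseteq I_h(x)$. The map from $c_g$ to $c_h$ preserves length. This case therefore contributes at most $2^{J-k}\eta T_h\le2^{J-k}\eta T_g$.

If no child is open and $\theta(\bar g(x))=0$, then $a_g(x)\le c_g\le T_g-b_g(x)$. This interval has length $\gamma_g(x)$. Either that length is below $\eta T_g$, or the interval is disjoint from $I_g(x)$.

The claim follows from $1+\sum_{k>i}2^{J-k}=2^{J-i}$.

Now draw $X$ with probabilities proportional to $\max\{0,\eta T-\gamma_{\rm root}(x)\}$. These weights are not all zero, since $\min_x\gamma_{\rm root}(x)=0$. Independently, give the root the clock $TV$, where $V$ is uniform on $(0,1)$. Let $F_\theta$ be the law of $\rho(X)$.

We have $I_{\rm root}(X)=(0,T)$ almost surely. Hence, with $\delta=2^J\eta$,
$$F_\theta\{o:\theta(o)>0\}\ge1-\delta.\tag{10}$$

The map $\theta\mapsto F_\theta$ is continuous. Indeed, the law of $X$ is continuous in $\theta$. For each $x$, the output is a fixed function of the comparisons between $V$ and finitely many thresholds, each continuous in $\theta$.

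*Step 6: the covering argument.* Fix a law $P$, and consider the closed sets
$$C_o=\{\theta:F_\theta(o)\ge P(o)-\delta\}.$$
By (10), every $\theta$ belongs to some $C_o$ with $\theta(o)>0$. The KKM theorem gives a $\theta$ with $F_\theta(o)\ge P(o)-\delta$ for all $o$. The total variation distance from $F_\theta$ to $P$ is then at most $|\mathcal O|\delta$, which tends to zero with $\eta$.

There are finitely many local rules. The laws of the form $\rho(X)$ are therefore a continuous image of a product of two simplices, and form a closed set. This set contains $P$. ∎

### B.2 One hidden parent common to all indicators

Assume transitivity, (C1) and (C2), and let one hidden variable be a parent of all indicators. For $j\ne k$, condition (C1) implies that the parents of $R_k$ determine $X_j^*$ when $j\to k$, and include $X_j$ otherwise.

Let $L=\{1,\dots,K\}\setminus N$, and let $Y$ have the desired law $P$. Define $Z$ by replacing every "?" in $Y_L$ with $0$. For each value $z$, apply Lemma 1 on $N$ to the law of $Y_N$ given $Z=z$, using any law if $z$ has probability zero. This gives a law $q_z$ and a random local rule $\rho^z$.

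Draw $X_L$ with the law of $Z$, and draw $X_N$ from $q_{X_L}$. Let the common hidden variable consist of independent draws of:

- a rule $\rho^z$ for every $z$;
- a vector $r^{z,y}$ for every $(z,y)$, distributed as the missingness indicators of $Y_L$ given $Z=z$ and $Y_N=y$.

When the latter conditioning event has probability zero, let $r^{z,y}$ be all ones. Set
$$X_N^*=\rho^{X_L}(X_N),\qquad R_L=r^{X_L,X_N^*}.$$
Then $X^*$ has law $P$.

It remains to check that each indicator is a function of its parents. For $s\in L$, we have $R_s=0$ only if $X_s=0$, so $X_s^*$ determines $X_s$. By (C1) and the self-censoring edges, the parents of every indicator therefore determine $X_L$.

For $j\in N$, property (L1) now shows that the parents of $R_j$ determine $R_j$.

For $s\in L$, the set $A=\{j\in N:j\to s\}$ is closed under predecessors within $N$, by transitivity. The parents of $R_s$ determine $X_A^*$ and $X_{N\setminus A}$. By (L2) they determine $X_N^*$, and hence $R_s$. Thus $P\in\mathcal M(\mathcal G)$.

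### B.3 Several components

Let $a$ and $b$ be concurrent, and let $c$ lie in another component of $H$. Then $c$ is comparable with both. By transitivity it is a predecessor of both or a successor of both. Consequently the components can be ordered so that every index in an earlier component is a predecessor of every index in a later one.

We induct on the number of components, working backwards as in Robins (1997). The case of one component is covered by B.2. Otherwise let $C$ be the last component, let $B$ contain the remaining indices, and let $Y\sim P$. Conditional laws on null events are chosen arbitrarily.

For each $y$, B.2 represents the law of $Y_C$ given $Y_B=y$ by a target law $q_y$ and a mechanism on $C$. Put
$$\widetilde P(y,x_C)=P(Y_B=y)\,q_y(x_C).$$
For each $x_C$, the induction hypothesis represents $\widetilde P(\cdot\mid x_C)$ by a target law and a mechanism on $B$.

Draw $X_C$ from its margin under $\widetilde P$. Draw $X_B$ and $R_B$ from the representation indexed by $X_C$. Then apply to $X_C$ the mechanism indexed by $X_B^*$.

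The graph permits these choices. By (C1), all of $X_C$ are parents of every indicator in $B$, and the parents of every indicator in $C$ determine $X_B^*$. Each hidden variable carries an independent coordinate for every representation that uses it.

The pair $(X_B^*,X_C)$ has law $\widetilde P$ and is independent of the hidden coordinates used on $C$. Given $X_B^*=y$, the vector $X_C^*$ therefore has the law of $Y_C$ given $Y_B=y$. So $X^*\sim P$. ∎

## C Remaining proofs

**Proposition 1.** Let $P$ satisfy the hypothesis, so that $P(x)>0$ for all $x$. As in Gill et al. (1997), choose $q$ to maximize $\sum_oP(o)\log q([o])$. The maximizer is strictly positive. With $w_o=P(o)/q([o])$, the first-order conditions read
$$\sum_{o:\,x\in[o]}w_o=1\qquad\text{for all }x.\tag{11}$$
In particular $w_x\le1$, so $q(x)\ge P(x)$. The hypothesis then shows that the weights of the incomplete cells sum to at most one.

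Let the common hidden variable select each incomplete cell $o$ with probability $w_o$, and select nothing with the remaining probability. If $o$ is selected and $X\in[o]$, mask the coordinates in $M(o)$. Otherwise mask nothing.

When $o$ is selected, the variables outside $M(o)$ are always recorded. By (C1), each indicator in $M(o)$ can therefore check whether $X\in[o]$. With $X\sim q$, an incomplete cell has probability $w_o\,q([o])=P(o)$. By (11), a complete cell has probability $w_x\,q(x)=P(x)$. ∎

**Remark 2.** Absorb the private noise of $R_1$ and $R_3$ into $U$. We may let $U$ index the finitely many pairs of response functions of these two indicators. The model is then a continuous image of a compact set, and so is closed. It suffices to exclude one law.

Let $P$ have as its support all complete cells together with $(?,0,0)$, $(?,?,0)$ and $(0,?,?)$. Suppose that $P$ has a representation. Then $q>0$, so any cell produced with positive probability at any point lies in this support. The noise of $R_2$ is independent of $(X,U)$.

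The cell $(?,0,0)$ shows that $R_2=1$ has positive probability when $X_1^*={?}$ and $X_3=0$. No supported cell begins with $(?,1)$, so $R_1=1$ almost surely when $(x_2,x_3)=(1,0)$. Every supported cell with $R_1=0$ records $X_3=0$. Hence $R_1=1$ almost surely whenever $x_2=1$.

The cell $(0,?,?)$ shows that $R_2=0$ has positive probability when $X_1^*=0$ and $X_3=c$, for some $c$. Consider the point $(0,1,c)$. There $R_1=1$ almost surely, and the cell $(0,?,c)$ is excluded. So $f_3(X_1=0,X_2^*={?},U)=0$ almost surely.

Finally, the cell $(?,?,0)$ shows that $R_1=R_2=0$ has positive probability at some point $(x_1,x_2,0)$. This event does not depend on $x_1$. At $(0,x_2,0)$ it therefore produces the excluded cell $(?,?,?)$ with positive probability, a contradiction. ∎
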